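# How Long Must the Window Be? A Square-Root Law for Frozen Critics in Gradient-Based Co-Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based co-design differentiates the optimality condition of a policy to predict how it will react to a change in the system. With a differentiable simulator, this is done on a window of $H$ steps whose terminal critic is frozen. We ask how long that window has to be. Existing error bounds become small only when $H$ reaches the effective horizon $1/(1-\gamma)$, and they require a nonsingular policy Hessian. We determine the worst-case error exactly. Let $\beta\le\min\{1/H,\gamma^H\}$ be the weight of the critic in the normalized window objective. For stochastic policies, the rescaled frozen-critic gradient has error of order $\beta$ when the design and policy objectives match, and of order $\sqrt\beta$ when they differ. The bound allows chaotic dynamics and singular Hessians, and no estimator restricted to the same window improves on it, even by a constant factor. Uniformly in the discount, accuracy $\epsilon$ therefore takes a window of order $1/\epsilon$ in the matched case and $1/\epsilon^2$ in the mismatched case. For deterministic policies the error can grow exponentially with $H$. The square-root law nevertheless holds on average over small perturbations of the inner problem, with no assumption on noise or curvature.

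## 1 Introduction

Co-design chooses a system together with the policy that will operate it. When the design is judged by one reward and the policy is trained on another, the design gradient must account for the reaction of the policy. Anand, Shen, Deisenroth and Gros (2026) compute this reaction by implicit differentiation of the objective of Short-Horizon Actor-Critic (SHAC; Xu et al., 2022), which consists of $H$ simulated steps followed by a critic. Their practical algorithm freezes the critic, so it ignores how the value after step $H$ depends on the design.

In this work, we study the price of that omission. A frozen critic describes a design change that expires after $H$ steps, whereas the real change is permanent. The available bounds control the difference through the factor $\gamma^H$. For the typical values $\gamma=0.99$ and $H=32$ this factor is $0.72$, so they do not say whether short windows can be trusted. Nor do they say whether a better estimator could be built from the same windows.

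Our contributions are: (i) we prove that, after one rescaling, the frozen-critic gradient obeys a square-root law that is uniform in the discount and involves no simulator Jacobians (Theorem 1); (ii) we show that the law can fail for deterministic policies, but holds on average for arbitrary smooth simulators and policy classes (Theorem 2); (iii) we prove that the bound is the exact minimax error of window-based estimation (Theorem 3); and (iv) for stationary closed loops, we combine window lengths to reach an error that no estimator based on independent windows can beat, even one that learns the sensitivity of the critic (Theorem 4).

## 2 Related Work

Two analyses are closest to ours. Anand et al. (2026) bound the term dropped from the design critic by a multiple of $\gamma^H/(1-\gamma)$. They bound the error in the policy sensitivity by $\gamma^Hc_V/m$, where $m$ is the smallest curvature of the inner problem. Their estimate of $c_V$ is linear in $H$ for non-expansive dynamics and exponential for expanding dynamics. Shi, Shishika and Wang (2026) study the same truncation with finitely many actions and a negative definite Hessian. Their bound on the cross term needs no Jacobians and, in our notation, is proportional to $\gamma^H\sum_k\gamma^k(k+1)(k+2H+1)$. Both papers identify the omitted boundary terms, which are our starting point. We show that these terms are small well before $\gamma^H$ is, and we supply matching lower bounds.

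Critics are known to bias higher derivatives (Farquhar et al., 2019), and expanding dynamics amplify pathwise gradients and critic errors (Parmas et al., 2018; Zhang and Zou, 2026). For first derivatives, truncation bias is classically controlled by mixing (Baxter and Bartlett, 2001; Eyink et al., 2004). Our main bound does not assume mixing. Nidadala and Guthi (2026) show that short segments can fail to identify an optimal policy, whereas we compute how much of a design gradient they lose. Work on the sample complexity of bilevel reinforcement learning (Kudo et al., 2026; Saxena et al., 2026) addresses a complementary question.

We use three known ideas. The first is the Cramér–Rao inequality on path space (Dupuis et al., 2016; Dechant and Sasa, 2020). The second is the monotone response of a global optimizer to a random linear perturbation (Agarwal et al., 2019; Suggala and Netrapalli, 2020). The third is bias reduction by differencing triangular lag windows (Politis and Romano, 1995).

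## 3 Background

### 3.1 Co-design on a Window

A design $\theta\in\mathbb R^d$ and a policy parameter $\phi\in\mathbb R^p$ generate trajectories through $s_{t+1}=f_\theta(s_t,a_t,\xi_t)$ and $a_t=g_\phi(s_t,\varepsilon_t)$. The noise is i.i.d., and $s_0\sim\nu$ for a fixed law $\nu$. Gradients are column vectors. For a discount $\gamma\in(0,1)$, define

$$
Z=\sum_{t<H}\gamma^t,\qquad q_t=\frac{\gamma^t}{Z},\qquad \beta=\frac{\gamma^H}{Z}=\frac{1-\gamma}{\gamma^{-H}-1}\le\min\{1/H,\gamma^H\}.
$$

We will use $1/Z-\beta=1-\gamma$, and $q_t\ge\beta/\gamma$ for $t<H$.

The policy reward $R^\pi_\theta$ may include an entropy bonus, and the design reward is $R^{\mathrm D}_\theta$. For $i\in\{\pi,\mathrm D\}$, the normalized window objective is

$$
j^i(\phi,\theta,\theta')=\mathbb E\Big[\sum_{t<H}q_tR^i_\theta(s_t,a_t)+\beta V^i_{\theta'}(s_H)\Big].
$$

The critic has its own design argument $\theta'$. The family $V^\pi_\theta$ is given, and the inner solution satisfies

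$$
\nabla_\phi j^\pi(\phi^\star(\theta),\theta,\theta)=0. \tag{1}
$$

We take $V^{\mathrm D}_\theta$ and $Q^{\mathrm D}_\theta$ to be the value functions of the policy $\phi^\star(\theta)$ under the design reward. With a capital cost $\rho$, the co-design objective is $J^{\mathrm D}(\theta)=\mathbb E V^{\mathrm D}_\theta(s_0)-\rho(\theta)$.

Write $\kappa\in\mathbb R^{p\times d}$ for the Jacobian of $\phi^\star$, and $w^i=\nabla_\theta V^i_\theta$ for the critic sensitivities. Our target is the design gradient of the return per step,

$$
G=(1-\gamma)\,\mathbb E\,w^{\mathrm D}(s_0),\qquad\text{so that}\qquad \nabla J^{\mathrm D}=\frac{G}{1-\gamma}-\nabla\rho .
$$

### 3.2 The Frozen-Critic Gradient

Freezing the critics means never differentiating in $\theta'$. At $(\phi^\star(\theta),\theta,\theta)$, let

$$
N=-\nabla^2_{\phi\phi}j^\pi,\qquad \hat B=\nabla^2_{\phi\theta}j^\pi\in\mathbb R^{p\times d},\qquad u=\nabla_\phi j^{\mathrm D}.
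$$

With $N^\dagger$ the pseudoinverse, the frozen-critic gradient is

$$
\hat G=\nabla_\theta j^{\mathrm D}+\hat B^\top N^\dagger u. \tag{2}
$$

The undamped semi-gradient of Anand et al. (2026) is $Z\hat G-\nabla\rho$.

For $N\succeq0$, we call a symmetric matrix $T\succeq0$ an *admissible inverse* if $TNT\preceq T$. This covers $N^\dagger$, every damped inverse $(N+\epsilon I)^{-1}$, and every truncated eigendecomposition.

## 4 The Square-Root Law

Section 4.1 writes the error of (2) exactly, and Section 4.2 bounds it for stochastic policies. Section 4.3 treats windows that continue one another. Section 4.4 removes the assumptions on noise and curvature.

### 4.1 What Freezing Omits

**Assumption 1 (Regularity).** The branch $\phi^\star$ is differentiable, $j^\pi$ is $C^2$, and $j^{\mathrm D}$ is $C^1$. The expectations below can be differentiated under the integral sign, and the second moments that appear are finite.

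Let $M=\nabla_\phi\mathbb E[w^\pi(s_H)^\top]\in\mathbb R^{p\times d}$, where $\phi$ acts only through the law of $s_H$.

**Lemma 1 (Error decomposition).** *Under Assumption 1, if $u\in\operatorname{range}N$, then*

$$
G-\hat G=\beta\big(\mathbb E\,w^{\mathrm D}(s_H)-\mathbb E\,w^{\mathrm D}(s_0)\big)+\beta M^\top N^\dagger u. \tag{3}
$$

*Proof.* The Bellman equation gives $\mathbb EV^{\mathrm D}_\theta(s_0)=Z\,j^{\mathrm D}(\phi^\star(\theta),\theta,\theta)$. Differentiating,

$$
Z^{-1}\mathbb E\,w^{\mathrm D}(s_0)=\nabla_\theta j^{\mathrm D}+\kappa^\top u+\beta\,\mathbb E\,w^{\mathrm D}(s_H).
$$

Subtracting $\beta\,\mathbb Ew^{\mathrm D}(s_0)$ turns the left side into $G$. Differentiating (1) gives $N\kappa=\hat B+\beta M$. Since $u=NN^\dagger u$, we obtain $\kappa^\top u=(\hat B+\beta M)^\top N^\dagger u$. ∎

We call the two terms of (3) the *drift term* and the *anticipation term*. The second arises because the policy prepares, inside the window, for design effects that occur after it. Under matched objectives, meaning $j^{\mathrm D}=j^\pi$, we have $u=0$ and this term vanishes.

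### 4.2 Stochastic Policies

**Assumption 2 (Exploration and relative curvature).** The policy has a density whose score $\psi_t=\nabla_\phi\log\pi_\phi(a_t\mid s_t)$ has conditional mean zero. The likelihood-ratio formula $\nabla_\phi\mathbb E X=\mathbb E[X\sum_{t<H}\psi_t]$ holds for the design return of the window and for $w^\pi(s_H)$. For some $\mu>0$,

$$
N\succeq\mu F,\qquad F=\sum_{t<H}q_t\,\mathbb E[\psi_t\psi_t^\top].
$$

Curvature is required only in directions that change the behavior of the policy, so redundant parameters are allowed. Any nondegenerate local maximum satisfies the inequality for some $\mu$. The following standard computation shows that $\mu$ can be independent of the parameterization, of $H$ and of $\gamma$. It rests on the soft suboptimality identity (see Mei et al., 2020).

**Lemma 2 (Soft-optimal policies).** *Suppose the policy reward includes the bonus $-\tau\log\pi_\phi$, the critic $V^\pi_\theta$ is the soft-optimal value, and $\pi_{\phi^\star}$ is the soft-optimal policy $\pi^\star$. Then $\phi^\star$ maximizes $j^\pi(\cdot,\theta,\theta)$ for every $H$, and $N=\tau F$.*

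*Proof.* The soft-optimal values satisfy $Q^\pi-V^\pi=\tau\log\pi^\star$. Telescoping gives

$$
j^\pi(\phi,\theta,\theta)=Z^{-1}\mathbb EV^\pi_\theta(s_0)-\tau\sum_{t<H}q_t\,\mathbb E\,\mathrm{KL}\big(\pi_\phi(\cdot\mid s_t)\,\|\,\pi^\star(\cdot\mid s_t)\big).
$$

At $\phi^\star$, the divergence and its gradient vanish at every state, and its Hessian is the Fisher matrix at that state. ∎

Three constants describe a problem:

$$
\Delta=\big\|\mathbb E\,w^{\mathrm D}(s_H)-\mathbb E\,w^{\mathrm D}(s_0)\big\|,\qquad
\sigma_\pi^2=\lambda_{\max}\big(\operatorname{Cov}w^\pi(s_H)\big),
$$

$$
\sigma_{\mathrm D}^2=\sum_{t<H}q_t\,\mathbb E\big(Q^{\mathrm D}_\theta(s_t,a_t)-V^{\mathrm D}_\theta(s_t)\big)^2 .
$$

All three measure differences between states or actions. They ignore the state-independent part of a value function, which is the part of order $1/(1-\gamma)$ in a geometrically mixing closed loop. If $\nu$ is stationary, then $\Delta=0$.

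**Lemma 3 (Response bounds).** *Under Assumptions 1 and 2, every $x\in\mathbb R^p$ satisfies*

$$
(u^\top x)^2\le\sigma_{\mathrm D}^2\,x^\top Fx,\qquad
\|M^\top x\|^2\le\sigma_\pi^2\sum_{t<H}\mathbb E(x^\top\psi_t)^2\le\frac{\gamma\sigma_\pi^2}{\beta}\,x^\top Fx .
$$

*Proof.* Apply the likelihood-ratio formula to $j^{\mathrm D}$. Rewards before step $t$ are uncorrelated with $\psi_t$, and the remaining terms have conditional mean $q_tQ^{\mathrm D}_\theta(s_t,a_t)$. Hence

$$
u=\sum_{t<H}q_t\,\mathbb E\big[\psi_t\big(Q^{\mathrm D}_\theta(s_t,a_t)-V^{\mathrm D}_\theta(s_t)\big)\big],
$$

and Cauchy–Schwarz gives the first bound.

For a unit vector $v$, the same formula gives $x^\top Mv=\operatorname{Cov}\big(v^\top w^\pi(s_H),\sum_tx^\top\psi_t\big)$. The scores are martingale differences, so their variances add. Cauchy–Schwarz and $q_t\ge\beta/\gamma$ complete the proof. ∎

**Theorem 1 (Square-root law).** *Under Assumptions 1 and 2,*

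$$
\|G-\hat G\|\le\mathcal E_H:=\beta\Delta+\sqrt{\gamma\beta}\,\frac{\sigma_\pi\sigma_{\mathrm D}}{\mu}. \tag{4}
$$

*The second term also bounds $\beta\|M^\top Tu\|$ for every admissible inverse $T$. Under matched objectives, $\|G-\hat G\|\le\beta\Delta$.*

*Proof.* If $Nx=0$, then $x^\top Fx=0$, so $u^\top x=0$ by Lemma 3. Thus $u\in\operatorname{range}N$ and Lemma 1 applies. For $y=Tu$,

$$
\mu\,y^\top Fy\le u^\top TNTu\le u^\top y\le\sigma_{\mathrm D}\,(y^\top Fy)^{1/2}.
$$

Therefore

$$
(y^\top Fy)^{1/2}\le\sigma_{\mathrm D}/\mu. \tag{5}
$$

Lemma 3 now gives $\beta\|M^\top y\|\le\sqrt{\gamma\beta}\,\sigma_\pi\sigma_{\mathrm D}/\mu$. Substituting $T=N^\dagger$ in (3) proves (4). ∎

For $\gamma=0.99$ and $H=32$, the coefficients in (4) are $\beta\approx0.026$ and $\sqrt{\gamma\beta}\approx0.16$.

Lemma 3 also sharpens the earlier analysis in its own terms. The constant $c_V$ of Anand et al. (2026) is the supremum of $\|M\|$ over designs. If $\mathbb E[\psi_t\psi_t^\top]\preceq I_0I$ at every step, then $\|M\|\le\sigma_\pi\sqrt{I_0H}$, however fast the simulator Jacobians grow.

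**Implementation details.** The scores appear only in the proof, and (2) can be computed by the usual pathwise automatic differentiation. The design update is

$$
\theta_{k+1}=\theta_k+\alpha\big(\hat G-(1-\gamma)\nabla\rho(\theta_k)\big). \tag{6}
$$

The only change is the weight on the capital cost. The unscaled direction $Z\hat G-\nabla\rho$ weighs $H$ steps of benefit against the entire cost. Relative to (6), it multiplies $\rho$ by $1/(1-\gamma^H)$, which is about $3.6$ for the values above.

**Convergence Analysis.** Theorem 1 sets the bias floor of (6), and hence the window length.

**Corollary 1 (Sufficient window).** *Let the assumptions of Theorem 1 hold at all designs with uniform constants. Let $\bar J=(1-\gamma)J^{\mathrm D}$ be bounded above with an $L$-Lipschitz gradient. Run (6) with $\alpha\le1/L$ and conditionally unbiased estimates of $\hat G$ of variance at most $\sigma^2$. Then*

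$$
\frac1n\sum_{k<n}\mathbb E\|\nabla\bar J(\theta_k)\|^2\le\frac{2(\sup\bar J-\bar J(\theta_0))}{\alpha n}+L\alpha\sigma^2+\mathcal E_H^2 .
$$

*Moreover, $\mathcal E_H\le2\epsilon$ whenever*

$$
H\ge\frac{\log\big(1+(1-\gamma)\chi\big)}{\log(1/\gamma)},\qquad
\chi=\max\Big\{\frac\Delta\epsilon,\ \Big(\frac{\sigma_\pi\sigma_{\mathrm D}}{\mu\epsilon}\Big)^2\Big\}.
$$

*In particular, $H\ge\chi$ suffices for every $\gamma$.*

The proof is in Appendix A.1.

### 4.3 Continuing Windows

SHAC usually starts each window where the previous one ended. Suppose the environment is reset to $\nu$ with probability $1-\gamma^H$ after each window. With $P_H$ the current $H$-step closed-loop kernel, the windows start from

$$
\bar\nu=(1-\gamma^H)\sum_{k\ge0}\gamma^{kH}\nu P_H^k .
$$

In this subsection, $\hat G$ and all constants are computed from $\bar\nu$, which is held fixed during differentiation. The target $G$ still refers to $\nu$. Write $V^i(s;\phi,\theta)$ for the value of an arbitrary policy, and assume it is twice differentiable in $(\phi,\theta)$, also under the expectations.

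**Proposition 1 (The infinite-horizon bilevel problem).** *Let $\phi^\star(\theta)$ be a differentiable branch of stationary points of $\mathbb E_\nu V^\pi(s_0;\phi,\theta)$, with both critics exact along it, and let Assumption 2 hold. Suppose the closed-loop state transition under $(\phi^\star(\theta),\theta)$ has a $\theta$-score $\psi^\theta_t$ that obeys the likelihood-ratio formula, and that*

$$
\sum_{t<H}q_t\,\mathbb E[\psi_t^\theta\psi_t^{\theta\top}]\preceq\mathcal I\,I,\qquad
\operatorname{Cov}\big(\nabla_\phi V^\pi(s_H;\phi^\star,\theta)\big)\preceq\zeta^2F .
$$

*Then*

$$
\|G-\hat G\|\le\sqrt{\gamma\beta}\,\big(\sigma_\pi+\zeta\sqrt{\mathcal I}\big)\frac{\sigma_{\mathrm D}}{\mu}.
$$

The proof is in Appendix A.2. The drift term disappears, and the policy class need not contain an optimal policy. If $\phi^\star$ is optimal from every state, then $\nabla_\phi V^\pi\equiv0$. The term $\zeta\sqrt{\mathcal I}$ is then absent, and no $\theta$-score is needed.

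### 4.4 Without Exploration or Curvature

Exploration cannot simply be dropped from Theorem 1.

**Example 1 (Longer windows can be worse).** Let $s_{t+1}=cs_t+a_t$ with $c>1/\gamma$, $s_0=0$ and $a_t=\phi$. Take

$$
R^\pi_\theta=-\tfrac12a^2+\theta\sin s-\gamma\theta\sin(cs+a),\qquad R^{\mathrm D}=\sin a .
$$

The terms in $\theta$ telescope, so $a=0$ is optimal at every design. The exact critics are $V^\pi_\theta=\theta\sin s$ and $V^{\mathrm D}=0$, and $G=0$. However, $j^\pi=-\phi^2/2+\beta(\theta'-\theta)\sin s_H$, with $s_H=\phi(c^H-1)/(c-1)$. Thus $N=u=1$, and

$$
\hat G=-\beta\,\frac{c^H-1}{c-1}\longrightarrow-\infty\qquad(H\to\infty).
$$

This failure does not survive a small perturbation. Fix $\theta=\theta'$ and both critics, and consider the inner objectives

$$
\Psi_{\lambda,\eta}(\phi)=j^\pi(\phi)+\lambda\,j^{\mathrm D}(\phi)+\beta\,\eta^\top\mathbb E\,w^\pi(s_H).
$$

The scalar $\lambda$ mixes in a little of the design objective. The vector $\eta$ adds the error $\eta^\top w^\pi$ to the critic, which is the first-order effect of fitting it at the nearby design $\theta+\eta$. Write $\operatorname{osc}$ for supremum minus infimum.

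**Theorem 2 (Averaged square-root law).** *Let $j^\pi$, $j^{\mathrm D}$ and $\mathbb Ew^\pi(s_H)$ be $C^2$ in $\phi\in\mathbb R^p$, and let $R^{\mathrm D}_\theta$, $V^{\mathrm D}_\theta$ and $w^\pi$ be bounded. Draw $(\lambda,\eta)$ uniformly from $[0,r]^{1+d}$, and suppose $\Psi_{\lambda,\eta}$ attains its maximum. At a measurably chosen maximizer, evaluate $u$, $M$, $N=-\nabla^2\Psi_{\lambda,\eta}$ and an admissible inverse $T$. Then $u\in\operatorname{range}N$ almost surely, and the anticipation term satisfies*

$$
\mathbb E_{\lambda,\eta}\big\|\beta M^\top Tu\big\|\le\frac{\sqrt\beta}{r}\Big[\big(\operatorname{osc}R^{\mathrm D}_\theta+\beta\operatorname{osc}V^{\mathrm D}_\theta\big)\sum_{i=1}^d\operatorname{osc}w_i^\pi\Big]^{1/2}.
$$

*The exponent of $\beta$ cannot be improved.*

The proof is in Appendix B. The simulator may be deterministic and chaotic, and the bound involves neither the size of the policy nor the spectrum of its Hessian. The reason is that the anticipation term acts as an off-diagonal second derivative of the convex function $\max_\phi\Psi_{\lambda,\eta}$. The corresponding diagonal entries have averages of order $1$ and $\beta$, and their geometric mean bounds the off-diagonal entry.

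## 5 Lower Bounds

We now ask whether the same windows could be used better. All hard instances are linear–quadratic–Gaussian systems with a clock, one design parameter and one policy parameter.

**Windows from the initial law.** A *window estimator* is any possibly randomized rule that is given $\nu$, the policy class, the current policy, and both critics at the current design. It may also evaluate the dynamics and rewards, with all their derivatives and for all designs and actions, at every state reachable in fewer than $H$ steps. There is no limit on samples or computation, so $\hat G$ is a window estimator.

**Theorem 3 (Exact minimax error).** *Fix $H$, $\gamma$, $\mu>0$ and $\Delta,\sigma_\pi,\sigma_{\mathrm D}\ge0$. Over the problems satisfying Assumptions 1 and 2 with these constants,*

$$
\inf_{\text{window estimators }\tilde G}\ \sup_{\text{problems}}\ \mathbb E\|\tilde G-G\|=\beta\Delta+\sqrt{\gamma\beta}\,\frac{\sigma_\pi\sigma_{\mathrm D}}{\mu}.
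$$

*Over the problems with matched objectives and drift $\Delta$, the value is $\beta\Delta$.*

The proof is in Appendix C.

**Windows from the stationary law.** Theorem 3 hides information in states that the window never reaches. One might hope that stationary starts remove the obstacle, since $w^\pi$ could then be learned by temporal differences. For independently sampled windows, they do not.

Call a problem *stationary soft-optimal* if Assumptions 1 and 2 hold for windows of every length up to $H$, Lemma 2 applies at all nearby designs, and $\nu$ is stationary for the current closed loop. Let $\hat G_k$ and $Z_k$ refer to windows of length $k$, with $Z_0=0$, and define

$$
\tilde G_k=Z_k\hat G_k-\gamma Z_{k-1}\hat G_{k-1},\qquad S=\sum_{k=1}^H\gamma^{-2k},\qquad \bar G=\frac1S\sum_{k=1}^H\gamma^{-2k}\tilde G_k .
$$

**Theorem 4 (Stationary windows).** *For stationary soft-optimal problems, put $c_\star=\sigma_\pi\sigma_{\mathrm D}/\tau$.*

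*(i) The combined gradient satisfies $\|G-\bar G\|\le c_\star/\sqrt S$.*

*(ii) Fix any $n$. Suppose an estimator knows the policy and both critics at the current design. It also sees $n$ independent on-policy windows started from $\nu$, with all derivatives of the dynamics and rewards along them. Its worst-case expected error over these problems is at least $c_\star/\sqrt S$.*

*(iii) If the closed-loop kernel satisfies $\|P^kh\|_{L^2(\nu)}\le C_0\varrho^k\|h\|_{L^2(\nu)}$ for all $k\ge0$ and mean-zero $h$, then $\|G-\tilde G_H\|\le C_0c_\star\gamma^H\varrho^{H-1}$.*

The proof is in Appendix D. Since $\gamma^H/\sqrt H\le S^{-1/2}\le1/\sqrt H$, the lower bound matches Theorem 1, including its constant, as $H(1-\gamma)\to0$. Its instances have non-expansive dynamics and $N=\tau$. The rate $H^{-1/2}$ therefore persists without chaos or ill-conditioning.

## 6 Discussion

The two exponents in (4) have different origins. The drift term is a boundary effect divided by the length of the window. The anticipation term collects a small preparatory change of action from every step. Independent action noise allows $H$ such changes, each of size $H^{-1/2}$, to correspond to a terminal value of unit variance. Mismatched objectives therefore square the required window when $H\ll1/(1-\gamma)$, and asymptotically double it as $\epsilon\to0$ at fixed $\gamma$.

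For long windows, the rate $\gamma^{H/2}$ is a statement about uniformity. When $u$, $N^{-1}$, $\sigma_\pi$ and the per-step Fisher information stay bounded, Lemma 3 makes the anticipation term $O(\sqrt H\gamma^H)$. The slower rate appears when the last steps of the window dominate a direction in policy space. Through shared parameters, this can also affect the early actions (Appendix C).

Once the window exceeds the mixing time, Theorem 4(iii) offers a cheap improvement. Two frozen-critic gradients, of lengths $H$ and $H-1$, give exponentially small bias without a critic for each design coordinate.

### 6.1 Limitations

Our upper bounds concern bias. Pathwise estimates can still have large variance in chaotic systems, and we report no experiments. Theorem 1 assumes an exact inner solution and an exact design critic, and damping adds a separate error. The constants $\Delta$, $\sigma_\pi$ and $\sigma_{\mathrm D}$ can be large when the closed loop has long memory. Theorem 2 concerns the anticipation term at global maximizers of the perturbed problem. Finally, the lower bounds restrict the available information. They do not apply to methods that refit the critic at several designs or join windows into long trajectories.

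## 7 Conclusion

We determined how much of the co-design gradient is lost by freezing the terminal critic. After rescaling, the loss is linear in the weight of the critic under matched objectives and follows its square root otherwise. The bound is exactly minimax, and an averaged form of it holds without exploration or curvature. Controlling the sampling variance with similar uniformity is the main remaining question.

## References

- N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- A. S. Anand, X. Shen, M. P. Deisenroth and S. Gros. Gradient-based co-design of systems and reinforcement learning policies with differentiable simulators. arXiv:2611.19329, 2026.
- J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *JAIR* 15, 2001.
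- A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS* 117, 2020.
- P. Dupuis, M. A. Katsoulakis, Y. Pantazis and P. Plecháč. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.* 4, 2016.
- G. L. Eyink, T. W. N. Haine and D. J. Lea. Ruelle's linear response formula, ensemble adjoint schemes and Lévy flights. *Nonlinearity* 17, 2004.
- G. Farquhar, S. Whiteson and J. Foerster. Loaded DiCE. *NeurIPS*, 2019.
- M. Kudo, T. Tanabe, A. Wachi and Y. Akimoto. Sample-efficient hypergradient estimation for decentralized bi-level reinforcement learning. arXiv:2603.14867, 2026.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- U. K. Nidadala and V. B. Guthi. Horizon reduction as information loss in offline reinforcement learning. arXiv:2601.00831, 2026.
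- P. Parmas, C. E. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- D. N. Politis and J. P. Romano. Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* 16, 1995.
- N. Saxena, M. Gaur and V. Aggarwal. Hypergradient-based bilevel reinforcement learning with improved sample complexity. arXiv:2607.28849, 2026.
- L. Shi, D. Shishika and X. Wang. Adapting to changes in agent behavior via finite-depth policy sensitivity. arXiv:2610.07475, 2026.
- A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
- J. Xu et al. Accelerated policy learning with parallel differentiable simulation. *ICLR*, 2022.
- J. Zhang and J. Zou. When do pathwise policy gradients beat REINFORCE? arXiv:2612.28750, 2026.

## Appendix A: Convergence and Continuing Windows

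### A.1 Proof of Corollary 1

We use the standard argument for biased gradients (Ajalloeian and Stich, 2020). Let $\bar g_k$ be the conditional mean of the update direction, so that $\|\bar g_k-\nabla\bar J(\theta_k)\|\le\mathcal E_H$. Smoothness gives

$$
\mathbb E_k\bar J(\theta_{k+1})\ge\bar J(\theta_k)+\alpha\,\nabla\bar J(\theta_k)^\top\bar g_k-\tfrac12L\alpha^2\big(\|\bar g_k\|^2+\sigma^2\big).
$$

Using $2a^\top b=\|a\|^2+\|b\|^2-\|a-b\|^2$ and $L\alpha\le1$, the expected increase is at least

$$
\tfrac\alpha2\big(\|\nabla\bar J(\theta_k)\|^2-\mathcal E_H^2-L\alpha\sigma^2\big).
$$

Summing over $k$ proves the first claim. The condition on $H$ is equivalent to $\beta\chi\le1$, which makes each term of (4) at most $\epsilon$. The last claim follows from $\log(1+x)\le x$ and $\log(1/\gamma)\ge1-\gamma$. ∎

### A.2 Proof of Proposition 1

Let $z=(\phi,\theta)$, with current value $z_0$. For either reward, write the $H$-step Bellman equation as $V_z=r_z+\gamma^HP_zV_z$. The frozen objective is $j(z)=Z^{-1}\bar\nu(r_z+\gamma^HP_zV_{z_0})$. By the definition of $\bar\nu$, we have $(1-\gamma)\nu=Z^{-1}\bar\nu(I-\gamma^HP_{z_0})$. Applying this to $V_z$ gives

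$$
(1-\gamma)\nu V_z=j(z)+\beta\,\bar\nu(P_z-P_{z_0})(V_z-V_{z_0})-\beta\,\bar\nu P_{z_0}V_{z_0}. \tag{7}
$$

The last term is constant. The middle term has zero gradient at $z_0$, and its Hessian is $\beta(K[X,Y]+K[Y,X])$, where $K[X,Y]=\bar\nu(\partial_XP)(\partial_YV)$.

For the design reward, (7) gives $G=\nabla_\theta j^{\mathrm D}+\kappa^\top u$. Lemma 3 and (5) hold for any start law, so $y=N^\dagger u$ satisfies $Ny=u$ and (5).

For the policy reward, fix a unit vector $v$ and put $X=(\kappa v,v)$ and $Y=(y,0)$. Differentiating the stationarity condition along the branch shows that the Hessian of the left side of (7) vanishes on $(X,Y)$. Hence

$$
v^\top(G-\hat G)=y^\top N\kappa v-y^\top\hat Bv=\beta\big(K[Y,X]+K[X,Y]\big).
$$

Since $\partial_XV=v^\top w^\pi$, we have $K[Y,X]=y^\top Mv$. Its absolute value is at most $\sqrt{\gamma/\beta}\,\sigma_\pi\sigma_{\mathrm D}/\mu$ by Lemma 3. The other term is

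$$
K[X,Y]=\operatorname{Cov}\Big(y^\top\nabla_\phi V^\pi(s_H),\ \sum_{t<H}v^\top\psi^\theta_t\Big).
$$

The first variable has variance at most $\zeta^2\sigma_{\mathrm D}^2/\mu^2$ by (5). The second is a sum of martingale differences and has variance at most $\gamma\mathcal I/\beta$. Cauchy–Schwarz completes the proof. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Put $x=(\lambda,\eta)$, $h_0=j^{\mathrm D}$, and $h_i=\beta\,\mathbb Ew_i^\pi(s_H)$ for $1\le i\le d$. Then $\Psi_x=j^\pi+\sum_{i=0}^dx_ih_i$. The $h_i$ are bounded, so $U(x)=\sup_\phi\Psi_x(\phi)$ is finite and convex on $\mathbb R^{1+d}$. With $e_i$ the coordinate vectors, define

$$
K_i(x)=\liminf_{n\to\infty}n^2\big[U(x+e_i/n)-2U(x)+U(x-e_i/n)\big]\ge0 .
$$

Fix all coordinates other than $x_i$, and let $g(x_i)=U(x+\delta e_i)-U(x)$. This increment lies between $\delta\inf h_i$ and $\delta\sup h_i$. Hence

$$
\int_0^r\big[g(t)-g(t-\delta)\big]dt=\int_{r-\delta}^rg-\int_{-\delta}^0g\le\delta^2\operatorname{osc}h_i .
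$$

By Fatou's lemma and Fubini's theorem,

$$
\mathbb EK_i\le\operatorname{osc}(h_i)/r. \tag{8}
$$

Let $\phi_x$ be the chosen maximizer. For every $v\in\mathbb R^p$,

$$
U(x\pm\delta e_i)\ge\Psi_x(\phi_x\pm\delta v)\pm\delta\,h_i(\phi_x\pm\delta v).
$$

Adding the two inequalities and expanding in $\delta$ gives

$$
K_i(x)\ge2v^\top\nabla h_i-v^\top Nv. \tag{9}
$$

By (8), $K_0$ is finite almost surely. Scaling $v\in\ker N$ in (9) then shows that $u=\nabla h_0$ lies in the range of $N$.

Taking $v=T\nabla h_i$ in (9) and using $TNT\preceq T$ gives $\nabla h_i^\top T\nabla h_i\le K_i$. The $i$th coordinate of $\beta M^\top Tu$ is $\nabla h_i^\top T\nabla h_0$. Since $T\succeq0$, its square is at most $K_iK_0$. Therefore

$$
\mathbb E\|\beta M^\top Tu\|\le\Big(\mathbb EK_0\sum_{i=1}^d\mathbb EK_i\Big)^{1/2}.
$$

The bound now follows from (8), because $\operatorname{osc}h_0\le\operatorname{osc}R^{\mathrm D}_\theta+\beta\operatorname{osc}V^{\mathrm D}_\theta$ and $\operatorname{osc}h_i\le\beta\operatorname{osc}w_i^\pi$.

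**Sharpness.** Let $q=\beta/\gamma\le1/16$ and $r\le1/4$. The state holds the time and the previous action $z$. The policy plays $a_t=\phi$, except that $a_{H-1}=\phi/\sqrt q$. At $\theta=0$, take $R^\pi=-a^2/2$, $V^\pi_\theta=\theta\sin z$, $R^{\mathrm D}=\sin a$ and $V^{\mathrm D}=0$. Then

$$
j^\pi=-\tfrac{2-q}2\phi^2,\qquad h_0=(1-q)\sin\phi+q\sin\frac\phi{\sqrt q},\qquad h_1=\beta\sin\frac\phi{\sqrt q}.
$$

Since $|h_0''|\le2$ and $|h_1''|\le1$, we have $1\le-\Psi_x''\le3$ everywhere. Stationarity gives $|\phi_x|\le1/5$. Hence $u=h_0'\ge3/5$ and $\partial_\lambda\phi_x=u/N\ge1/5$.

With $T=1/N$, the anticipation term equals $\sqrt{\gamma\beta}\cos(\phi_x/\sqrt q)\,\partial_\lambda\phi_x$. Change variables from $\lambda$ to $\phi_x$ and use $|\cos|\ge\cos^2$. The mean absolute value is then at least

$$
\sqrt{\gamma\beta}\,\Big(\frac1{10}-\frac{\sqrt q}{2r}\Big).
$$

This is of order $\sqrt\beta$ as $H\to\infty$, while all oscillations stay bounded. ∎

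## Appendix C: Proof of Theorem 3

Theorem 1 gives the upper bounds. For the lower bound, we construct two problems indexed by $\varsigma\in\{-1,1\}$, with current design $\theta=0$. Here and in Appendix D, coefficients that depend on a clock are extended smoothly and are constant near each integer.

**Construction.** For $H$-periodic sequences, write $\langle x,x'\rangle=\sum_{t<H}q_tx_tx'_t$. Let $q=q_{H-1}=\beta/\gamma$. Let $e_t=q^{-1/2}$ if $t\equiv H-1\pmod H$ and $e_t=0$ otherwise, so that $\langle e,e\rangle=1$. Fix periodic sequences $m\ne0$ and $c$, with $\langle c,c\rangle=1$.

The state is $(t,z)$, where $z$ is the previous action, and $s_0=(0,0)$. The policy is $a_t=\phi m_t+\varepsilon_t$ with $\varepsilon_t\sim\mathcal N(0,1)$. The rewards are

$$
R^\pi_\theta=-\frac\mu2a^2+\varsigma\theta\sigma_\pi z\,\mathbf 1\{t\in\{H,2H,\dots\}\},\qquad
R^{\mathrm D}_\theta=\sigma_{\mathrm D}c_ta+\varsigma\theta\frac\Delta Z\,\mathbf 1\{t\ge H\}.
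$$

Up to a constant, $1-\gamma$ times the infinite-horizon policy objective is

$$
-\frac\mu2\langle m,m\rangle\phi^2+\varsigma\theta\sigma_\pi\sqrt{\gamma\beta}\,\langle e,m\rangle\phi. \tag{10}
$$

Its maximizer is

$$
\phi^\star(\theta)=\varsigma\theta\,\frac{\sigma_\pi\sqrt{\gamma\beta}\,\langle e,m\rangle}{\mu\langle m,m\rangle}.
$$

Let both critics be the exact values of this policy. Then $V^\pi_\theta(H,z)$ equals $\varsigma\theta\sigma_\pi z$ plus a function of $\theta$. Thus $j^\pi(\phi,\theta,\theta)$ equals (10) plus a function of $\theta$, and (1) holds.

**Constants.** The score is $m_t\varepsilon_t$, so $F=\langle m,m\rangle$ and $N=\mu F$. The variable $w^\pi(s_H)$ is $\varsigma\sigma_\pi\varepsilon_{H-1}$ plus a constant, so its variance is $\sigma_\pi^2$. The design advantage is $\sigma_{\mathrm D}c_t\varepsilon_t$, whose weighted second moment is $\sigma_{\mathrm D}^2$.

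In $w^{\mathrm D}(s_H)-w^{\mathrm D}(s_0)$, the periodic part of the design reward cancels. What remains is $\varsigma(\Delta/Z)(1-\gamma^H)/(1-\gamma)=\varsigma\Delta$. Both problems therefore have the prescribed constants.

**Indistinguishability.** We have $(1-\gamma)V^{\mathrm D}_\theta(s_0)=\sigma_{\mathrm D}\langle c,m\rangle\phi^\star(\theta)+\varsigma\theta\beta\Delta$. Hence

$$
G=\varsigma\Big[\beta\Delta+\sqrt{\gamma\beta}\,\frac{\sigma_\pi\sigma_{\mathrm D}}\mu\cdot\frac{\langle e,m\rangle\langle c,m\rangle}{\langle m,m\rangle}\Big]. \tag{11}
$$

Choosing $m=c=e$ gives $G=\varsigma\mathcal E_H$. The two problems have the same dynamics, and the same rewards at all times $t<H$ for every design. At $\theta=0$ they have the same policy and the same constant critics. A window estimator thus has the same law in both. Since $|\tilde G-\mathcal E_H|+|\tilde G+\mathcal E_H|\ge2\mathcal E_H$, its expected error is at least $\mathcal E_H$ in one of them.

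For matched objectives, take both rewards equal to $-a^2/2+\varsigma\theta(\Delta/Z)\mathbf 1\{t\ge H\}$. Then $G=\varsigma\beta\Delta$, and the same argument applies. ∎

**Remark (Shared parameters).** The rate does not require a design reward concentrated on the last step. With $c\equiv1$ and $m=1+e$, the last fraction in (11) equals $(1+\sqrt q)/2$. The design reward then treats all actions equally, and at least half of the error persists because they share one policy parameter.

## Appendix D: Proof of Theorem 4

**Parts (i) and (iii).** By Lemma 2, the branch $\phi^\star$ and the target $G$ are the same for every window length. By stationarity, so are $F$, $u$, $N=\tau F$ and $y=N^\dagger u$, and the drift term vanishes.

The variables $X_t=y^\top\psi_t$ are orthogonal and have mean zero. By (5), their common variance is at most $\sigma_{\mathrm D}^2/\tau^2$. Put $C_k=\mathbb E[X_0w^\pi(s_k)]$. Lemma 1 and stationarity give

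$$
Z_k(G-\hat G_k)=\gamma^k\sum_{t<k}\mathbb E[X_tw^\pi(s_k)]=\gamma^k\sum_{l=1}^kC_l .
$$

Since $Z_k-\gamma Z_{k-1}=1$, it follows that

$$
G-\tilde G_k=\gamma^kC_k. \tag{12}
$$

For a unit vector $v$, stationarity also gives $v^\top C_k=\operatorname{Cov}(X_{H-k},v^\top w^\pi(s_H))$. Bessel's inequality yields $\sum_{k=1}^H(v^\top C_k)^2\le c_\star^2$. By (12) and Cauchy–Schwarz,

$$
|v^\top(G-\bar G)|=\frac1S\Big|\sum_{k=1}^H\gamma^{-k}v^\top C_k\Big|\le\frac{c_\star}{\sqrt S},
$$

which proves (i).

For (iii), let $h$ be $v^\top w^\pi$ minus its mean. The Markov property gives $v^\top C_H=\mathbb E[X_0(P^{H-1}h)(s_1)]$. Its absolute value is at most $C_0\varrho^{H-1}c_\star$, and (12) finishes the argument.

**Part (ii).** We use a delay line whose input and output are masked by signs. Fix an integer $K\ge2H$, signs $b_\ell\in\{-1,1\}$ for $\ell\in\mathbb Z/K\mathbb Z$, and a sign $\varsigma$. Put $b'_\ell=\varsigma b_{\ell-H}$. The state is $(\ell,z_1,\dots,z_H)$, with dynamics

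$$
\ell^+=\ell+1,\qquad z_1^+=b_\ell a,\qquad z_{k+1}^+=z_k .
$$

The policy is $a=\phi+\varepsilon$ with $\varepsilon\sim\mathcal N(0,1)$. With $c=\sigma_\pi\gamma^{-H}/\sqrt S$, the rewards before the entropy bonus are

$$
R^\pi_\theta=-\frac\tau2a^2+\theta c\,b'_\ell z_H,\qquad R^{\mathrm D}=\sigma_{\mathrm D}a .
$$

An action $a$ earns $\varsigma\theta ca$ exactly $H$ steps later. Substitution in the soft Bellman equation gives

$$
V^\pi_\theta=\theta c\sum_{k=1}^H\gamma^{H-k}b'_{\ell+H-k}z_k+\text{const}(\theta),\qquad
\pi^\star=\mathcal N(\varsigma\theta c\gamma^H/\tau,\,1).
$$

Let the current design be $\theta=0$. Let $\nu$ make $\ell$ uniform and the $z_k$ independent standard Gaussians. This law is stationary and does not depend on the signs. Under it, $\operatorname{Var}w^\pi=c^2\gamma^{2H}S=\sigma_\pi^2$, and the design advantage is $\sigma_{\mathrm D}\varepsilon$. Every choice of signs thus gives a stationary soft-optimal problem with the prescribed constants, and

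$$
G=\varsigma\sigma_{\mathrm D}c\gamma^H/\tau=\varsigma c_\star/\sqrt S .
$$

Now draw $\varsigma$ and all $b_\ell$ independently and uniformly. At $\theta=0$, the policy and critics do not depend on them. Let $\mathcal L$ be the set of clock values at which the $n$ windows take a step. The observations depend on the signs only through $(b_\ell,b'_\ell)_{\ell\in\mathcal L}$.

If $\mathcal L$ and $\mathcal L-H$ are disjoint, these are independent uniform signs for either value of $\varsigma$. The conditional expected error of any estimator is then at least $c_\star/\sqrt S$.

A single window cannot create an intersection, because $K\ge2H$. Each ordered pair of distinct windows creates one with probability at most $2H/K$. Hence some choice of signs has expected error at least

$$
\Big(1-\frac{2Hn^2}K\Big)\frac{c_\star}{\sqrt S}.
$$

Letting $K\to\infty$ proves (ii). ∎
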